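\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{hyp}[prop]{Assumption}
\newtheorem{rem}[prop]{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Minimax extrapolation of an analytic jump rate for\\
piecewise-deterministic Markov processes\\
with discrete transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
\textbf{Abstract:} For a piecewise-deterministic Markov process that can only jump to $m$ points, Aza\"is and Genadot estimate the jump rate at those points. We determine how well it can be estimated on the whole state space, an open subset of the $d$-torus with $d\geq2$. The flow is known and real-analytic. The jump rate is bounded away from zero, has mean at most $\mu$, and is holomorphic and bounded in a tube of radius $a$. From $n$ jumps, the minimax uniform risk is at least $\exp[-C(\log n)^{1/d}]$ when the exit times are finite, and at least $\exp[-C(\log n)^{2/d}]$ in general. For uniformly positive transition probabilities, we construct flows showing that both powers of $\log n$ are optimal, and we find the exact exponents for translations of the $2$-torus at speed $v$. Under an arithmetic condition satisfied by almost every direction, the risk is $(\log n)^{-4ma^2+o(1)}$ with finite exit times and $n^{-\pi amv/(2\pi amv+\mu)+o(1)}$ without boundary. The condition is also necessary for the second formula.

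\section{Introduction}

We study how much of the jump rate of a piecewise-deterministic Markov process (PDMP) can be learnt when every jump ends in a fixed finite set. These processes, due to Davis \cite{Davis}, follow a deterministic motion between random jumps. Here the state space $E$ is a nonempty open subset of $\T^d=\R^d/\Z^d$, $d\geq2$, and the local characteristics are the following.
\begin{itemize}
\item The flow $\Phi(t|x)$ is generated by a real-analytic vector field on $\T^d$.
\item The jump rate is a positive function $\lambda$ on $\T^d$.
\item The transition kernel $Q(\cdot|z)$, $z\in\overline E$, is carried by a set $\cE\subset E$ with $m<\infty$ elements.
\end{itemize}
Let $t^\star(x)\in(0,\infty]$ be the time at which $\Phi(\cdot|x)$ first meets $\partial E$. The process starts from a fixed $Z_0\in\cE$. Given the past and the post-jump location $Z_i=x$, it follows the flow for a time $S_{i+1}$ with
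$$\mathbb{P}_\lambda(S_{i+1}>t\,|\,Z_i=x)=G_\lambda(t|x)\mathbf{1}_{\{t<t^\star(x)\}},\qquad G_\lambda(t|x)=\exp\left[-\int_0^t\lambda(\Phi(u|x))\,\ud u\right].$$
It then jumps to a point $Z_{i+1}$ drawn from $Q(\cdot|\Phi(S_{i+1}|x))$. We observe $Z_0,S_1,Z_1,\dots,S_n,Z_n$.

\medskip\noindent
Aza\"is and Genadot \cite[Proposition 3.7]{AG} construct an estimator of $\lambda$ that is uniformly consistent on $\cE$, assuming in particular that $t^\star$ is finite on $\cE$. We ask whether $\cE$ can be replaced by $E$ in such a statement, and at what cost. The difficulty is specific to discrete transitions: the process lives on $m$ curves and never visits the rest of $E$. If the exit times are finite, a smooth bump placed away from these curves leaves the law of the data unchanged, so no amount of H\"older regularity allows consistency on $E$. We therefore consider analytic jump rates, which a single curve may determine.

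\medskip\noindent
As far as we know, the existing nonparametric results concern regions that the process visits. The conditional law of the inter-jumping times is estimated in \cite{ADG}. Multidimensional processes whose transitions have a density are treated in \cite{AMG}. In dimension one, rates of convergence are given in \cite{Krell}, a minimax lower bound and a nearly optimal adaptive estimator in \cite{KS}, and a comparison of asymptotic variances in \cite{AD}, which also surveys the subject.

\medskip\noindent
On our analytic class, and for transition probabilities bounded from below, the minimax risk on $\cE$ is $n^{-1/2+o(1)}$. The risk on $E$ is much larger. No analytic flow allows a polynomial rate if the exit times are finite or if $d\geq3$, and none allows a nearly parametric rate (Proposition \ref{p:lower}). The powers of $\log n$ in these lower bounds are attained by suitable flows (Proposition \ref{p:sharp}). For translations of $\T^2$ satisfying an arithmetic condition, we compute the exact exponent of the risk (Proposition \ref{p:main}). The rate is polynomial without boundary, and it is a power of $\log n$ with finite exit times. Unlike the method of \cite{AG}, our upper bounds use the flow. The lower bounds hold even when both $\Phi$ and $Q$ are known.

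\medskip\noindent
The proofs rest on stability estimates for analytic continuation from a curve to an open set of higher dimension. In one variable, sharp estimates are known \cite{DT,GH,Tref}, and we use the exponential loss of accuracy along a strip quantified in \cite{Tref}. In several variables, the closest works we know bound the entropy of traces of holomorphic functions on submanifolds \cite{Ero} or the growth of polynomials on transcendental curves \cite{Bru,CP}. The dimension count behind Proposition \ref{p:count} is standard in that literature. The idea that an oscillating curve can behave like a larger set, used in Proposition \ref{p:embed}, goes back to \cite{DF}. The link between irrational lines and sampling sets appears in \cite{MM}, and our arithmetic condition plays the role of the condensation index of \cite{ABGT}. What we add is the analytic embedding of Proposition \ref{p:embed}, the matching estimates of Propositions \ref{p:product} and \ref{p:sampling}, and the resulting minimax rates.

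\medskip\noindent
Section \ref{s:2} contains the continuation estimates. Section \ref{s:3} defines the estimator and states the statistical results, which are evaluated on an example in Section \ref{s:4}. The proofs are gathered in Appendix \ref{s:proofs}.

\section{Continuation from finitely many trajectories}
\label{s:2}

Fix $a>0$ and set $\Omega_a=\{z\in\C^d:|\im z|<a\}$, where $|\cdot|$ is the Euclidean norm. Let $\cH_a$ be the set of $\Z^d$-periodic holomorphic functions on $\Omega_a$ that are real on $\R^d$ and bounded by $1$ in modulus. We write $\|f\|_U=\sup_U|f|$. The positive constants $c$ and $C$ may change from line to line and may depend on the fixed features of the model.

\medskip\noindent
The data control the difference of two jump rates along initial pieces of the trajectories. The question is how large such a difference can be elsewhere. A first answer holds for every analytic flow.

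\begin{prop}\label{p:count}
There is a constant $C$ such that, for all $T,L\geq1$, some $f\in\cH_a$ satisfies
$$\max_{x\in\cE}\sup_{0\leq t\leq T}|f(\Phi(t|x))|\leq e^{-L}\qquad\text{and}\qquad\|f\|_E=\exp\left[-C(TL)^{1/d}\right].$$
\end{prop}

\noindent
In the statistical problem $L$ is of order $\log n$, and $T$ is either bounded or of order $\log n$. To show that the bound is nearly attained in these two cases, we shall place the trajectories on the following curve or surface.

\begin{prop}\label{p:embed}
Let $k\in\{1,2\}$ with $k<d$. There are a real-analytic embedding $\phi:\T^k\to\T^d$ and $c>0$ such that, for all large $L$ and all $f\in\cH_a$,
$$\|f\circ\phi\|_{[1/6,1/3]^k}\leq e^{-L}\quad\Longrightarrow\quad\|f\|_{\T^d}\leq\exp\left[-c\left(\frac{L}{(\log L)^{15}}\right)^{k/d}\right].$$
\end{prop}

\noindent
In the rest of this section $d=2$, and $(\omega,\omega^\perp)$ is an orthonormal basis of $\R^2$. The next two results say that segments of direction $\omega$ and total length $\rho$ determine a function of $\cH_a$ up to an error of about $e^{-\pi a\rho}$. Moreover, knowing the function to accuracy $e^{-L}$ lengthens each segment by at most about $(4a/\pi)\log L$.

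\begin{prop}\label{p:product}
Assume that $\omega$ has irrational slope, and let $a'>a$ and $\e>0$. There are $c,C,L_0$ with the following property. For all $L\geq L_0$ and all nonnegative $(T_x)_{x\in\cE}$, set
$$\rho=\sum_{x\in\cE}\left(T_x+\frac{4a'}{\pi}\log L\right).$$
Then some $f\in\cH_a$ satisfies
\begin{align}
&\forall\,z\in\Omega_a,\quad|f(z)|\leq e^{-\pi\rho(a-|\im z|)},\label{eq:f1}\\
&\forall\,x\in\cE,~\forall\,0\leq t\leq T_x,\quad|f(x+t\omega)|\leq e^{C\rho-cL},\label{eq:f2}\\
&\|f\|_E\geq e^{-(\pi a+\e)\rho}.\label{eq:f3}
\end{align}
\end{prop}

\noindent
The converse requires that distinct strands of the trajectories are not exponentially close to each other.

\begin{hyp}\label{h:arith}
For every $\e>0$ there is $c>0$ such that $|u\cdot\omega^\perp|\geq c\,e^{-\e|u|}$ for all nonzero $u\in\cE-\cE+\Z^2$.
\end{hyp}

\begin{rem}\label{r:arith}
This assumption forces the slope of $\omega$ to be irrational. Given $\cE$, it holds for almost every $\omega$ by the Borel--Cantelli lemma, since the directions with $|u\cdot\omega^\perp|\leq|u|^{-2}$ have measure $O(|u|^{-3})$. By Liouville's inequality, it holds whenever $\cE$ has rational coordinates and the slope is an algebraic irrational.
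\end{rem}

\begin{prop}\label{p:sampling}
Under Assumption \ref{h:arith}, for every $\e>0$ there is $\ell_0$ such that, for every interval $I$ of length $\ell\geq\ell_0$ and every $f\in\cH_a$,
$$\|f\|_{\T^2}\leq e^{\e\ell}\left(e^{-\pi am\ell}+\max_{x\in\cE}\sup_{t\in I}|f(x+t\omega)|\right).$$
\end{prop}

\section{Estimation procedure and minimax rates}
\label{s:3}

We return to any $d\geq2$. Given $0<\underline\lambda<\mu<M$, the class of jump rates and the minimax risk on a set $U$ are
$$\Lambda=\left\{\lambda\in M\cH_a:~\min_{\T^d}\lambda\geq\underline\lambda,~\int_{\T^d}\lambda\leq\mu\right\},\qquad
\cR_n(U)=\inf_{\widehat\lambda}\sup_{\lambda\in\Lambda}\mathbb{E}_\lambda\big\|\widehat\lambda-\lambda\big\|_U.$$
The infimum is over all estimators, which may depend on $\Lambda$, $E$, $\Phi$ and $Q$. The upper bounds use a uniform version of \cite[Assumption 3.1]{AG}.

\begin{hyp}\label{h:R}
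There is $q>0$ such that $\mathbb{P}_\lambda(Z_1=y\,|\,Z_0=x)\geq q$ for all $x,y\in\cE$ and $\lambda\in\Lambda$.
\end{hyp}

\noindent
Set $n_0=\lfloor qn/4\rfloor$ and $\delta_n=n^{-1/2}\log n$. Among the first $n_0$ inter-jumping times that start from $x$, let $\widehat G^n(t|x)$ be the proportion exceeding $t$. Fix a sequence $(\lambda_i)_{i\geq1}$ that is dense in $\Lambda$ for $\|\cdot\|_{\T^d}$. The estimator $\widehat\lambda^n$ is the first $\lambda_i$ such that
\begin{equation}\label{eq:est}
\max_{x\in\cE}\sup_{0\leq t<t^\star(x)}\left|\sqrt{\widehat G^n(t|x)}-\sqrt{G_{\lambda_i}(t|x)}\right|\leq2\delta_n.
\end{equation}
If there is none, or if fewer than $n_0$ times are available from some $x$, we take $\widehat\lambda^n=\lambda_1$. This minimum distance rule is designed to establish rates, not to be computationally efficient. It uses $Q$ only through $q$, and it achieves all the upper bounds below. We first state its accuracy along the trajectories, with $t_0=\min(1,\min_\cE t^\star/2)$.

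\begin{prop}\label{p:traj}
Under Assumption \ref{h:R}, for every $0<\e<1$ there is $C$ such that, for all large $n$ and all $\lambda\in\Lambda$, with probability at least $1-1/n$,
$$\forall\,x\in\cE,~\forall\,t_0\leq T<t^\star(x),\quad\sup_{0\leq t\leq T}\left|(\widehat\lambda^n-\lambda)(\Phi(t|x))\right|\leq C\left(\frac{\delta_n}{\sqrt{G_\lambda(T|x)}}\right)^{1-\e}.$$
Moreover, $\cR_n(\cE)=n^{-1/2+o(1)}$.
\end{prop}

\noindent
This accuracy never extends to the state space.

\begin{prop}\label{p:lower}
For any real-analytic flow and any $E$, $\cE$ and $Q$, there is $C$ such that, for all large $n$,
$$\cR_n(E)\geq\exp\left[-C(\log n)^{2/d}\right].$$
When $d=2$ one can take $C<1/2$. If $t^\star$ is finite on $\cE$, there is $C'$ such that, for all large $n$,
$$\cR_n(E)\geq\exp\left[-C'(\log n)^{1/d}\right].$$
\end{prop}

\begin{rem}
The last bound applies within the framework of \cite{AG}. Indeed, if $Q$ is uniform on $\cE$, the modified rate $\widetilde\lambda(t|x,y)$ of that paper equals $\lambda(\Phi(t|x))$. It is analytic, so its Legendre series converges uniformly. The hypotheses of \cite[Proposition 3.7]{AG} are then met with a slowly increasing truncation level.
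\end{rem}

\noindent
Neither of the powers $1/d$ and $2/d$ can be lowered.

\begin{prop}\label{p:sharp}
Let $d\geq2$, $m\geq1$ and $k\in\{1,2\}$. There are a real-analytic flow, a state space $E$ and a set $\cE$ of $m$ points, with $t^\star$ finite on $\cE$ if $k=1$ and $E=\T^d$ if $k=2$, such that, under Assumption \ref{h:R} and for all large $n$,
$$\cR_n(E)\leq\exp\left[-c\left(\frac{\log n}{(\log\log n)^{15}}\right)^{k/d}\right].$$
\end{prop}

\noindent
Our last result gives the exact exponents for uniform motion in dimension two.

\begin{prop}\label{p:main}
Let $d=2$ and $\Phi(t|x)=x+tv\omega$, with $v>0$ and $|\omega|=1$. Suppose that Assumption \ref{h:R} holds.
\begin{enumerate}
\item[(i)] If $t^\star$ is finite on $\cE$ and Assumption \ref{h:arith} holds, then
$$\cR_n(E)=(\log n)^{-4ma^2+o(1)}.$$
\item[(ii)] If $E=\T^2$, then Assumption \ref{h:arith} is necessary and sufficient for
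$$\cR_n(E)=n^{-\alpha+o(1)},\qquad\text{where}\quad\alpha=\frac{\pi amv}{2\pi amv+\mu}.$$
\end{enumerate}
In both cases the lower bound holds without Assumptions \ref{h:arith} and \ref{h:R}.
\end{prop}

\noindent
The exponent in (i) depends neither on the speed nor on the lengths of the observed segments. It comes from analytic continuation along the lines, beyond the boundary. In (ii), the exponent balances the error $e^{-\pi am\ell}$ left by trajectories of length $\ell$ against the probability $e^{-\mu\ell/v}$ of travelling that far without a jump.

\section{Illustration}
\label{s:4}

We evaluate the formulas on a simple model; no simulation is involved. Two phases rotate with frequency ratio $\sqrt2$ and total speed $v=1$. At each jump they are reset to a uniformly chosen point of $\cE=\{(i/m,0):0\leq i<m\}$. Assumption \ref{h:R} holds with $q=1/m$, and Assumption \ref{h:arith} holds by Remark \ref{r:arith}. We compare $E=\T^2$ with the complement of a closed disc disjoint from $\cE$. Every trajectory meets the disc, so the exit times are finite in the second case. For $a=1/4$ and $\mu=5$ the rates are as follows, with exponents of $n$ rounded and $o(1)$ terms omitted.
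\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccc}
$m$ & on $\cE$ & on $E$, without the disc & on $E$, with the disc\\\hline
$1$ & $n^{-0.5}$ & $n^{-0.120}$ & $(\log n)^{-1/4}$\\
$4$ & $n^{-0.5}$ & $n^{-0.278}$ & $(\log n)^{-1}$\\
$10$ & $n^{-0.5}$ & $n^{-0.379}$ & $(\log n)^{-5/2}$
\end{tabular}
\end{center}
An arbitrarily small obstacle thus turns a polynomial rate into a logarithmic one. The frequency ratio also matters. If $\sqrt2$ is replaced by the irrational number $\sum_j2^{-r_j}$, where $r_1=1$ and $r_{j+1}=2^{r_j}$, then Assumption \ref{h:arith} fails and no estimator achieves the rates listed without the disc.

\appendix
\section{Proofs}
\label{s:proofs}

\subsection{Classical tools}

\paragraph{Two constants.} Let $\Omega\subset\C^d$ be a domain, let $V\subset\Omega$ contain a nonempty open subset of $\R^d$, and let $U\subset\Omega$ be compact. There is $c>0$ such that
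\begin{equation}\label{eq:two}
\|F\|_U\leq\|F\|_V^{\,c}
\end{equation}
for every holomorphic $F$ on $\Omega$ with $|F|\leq1$. This follows from the two-constants theorem in each variable and a chain of three-balls inequalities.

\paragraph{Three circles.} If $\Delta$ is a polydisc centred at $0$, then $\log\|F\|_{e^u\Delta}$ is convex in $u$. In particular, if $|F|\leq1$ on the unit polydisc and $|F|\leq e^{-L}$ on the polydisc of radius $1/2$, then
\begin{equation}\label{eq:three}
\log|F(\zeta)|\leq-L\big(1-\max_l|\zeta_l|\big).
\end{equation}

\paragraph{The strip.} The function $\tau_a(s)=\tanh(\pi s/(4a))$ maps $\{|\im s|<a\}$ conformally onto the unit disc. For $|y|\leq a$,
\begin{equation}\label{eq:int}
\int_\R\log|\tau_a(s+iy)|\,\ud s=-\pi(a-|y|),\qquad\int_\R\im\tau_a(s+iy)\,\ud s=2y.
\end{equation}
Indeed, the first integral is continuous in $y$ and vanishes at $\pm a$. By the Cauchy--Riemann equations, its derivative at $y\neq0$ is minus the increment of $\arg\tau_a$ along the line, that is $\pi\operatorname{sign}y$. The second integral vanishes at $0$ and has derivative $\tau_a(+\infty)-\tau_a(-\infty)=2$.

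\paragraph{Equidistribution.} When $d=2$, write $t(z)=z\cdot\omega$ and $s(z)=z\cdot\omega^\perp$, extended linearly to $\C^2$. Let $\omega$ have irrational slope and let $g$ be continuous with $|g(s)|\leq Ce^{-c|s|}$. As the length $|I|$ of an interval $I$ tends to infinity,
\begin{equation}\label{eq:equi}
\sum_{u\in z+\Z^2,~t(u)\in I}g(s(u))=|I|\int_\R g+o(|I|).
\end{equation}
This is uniform in $z\in\R^2$, in the position of $I$, and over equicontinuous families of functions $g$ with common $c,C$. To see it, take a continuous compactly supported $\varphi$ of integral $1$, and set $\tilde g(z)=\sum_{u\in z+\Z^2}\varphi(t(u))g(s(u))$. This function is continuous on $\T^2$ with mean $\int g$. The left side of \eqref{eq:equi} equals $\int_I\tilde g(z-r\omega)\,\ud r+O(1)$, and Weyl's theorem applies uniformly on compact sets of continuous functions.

\paragraph{Reduction to two hypotheses.} Fix $\mu'\in(\underline\lambda,\mu)$. For any sequence $f_n\in\cH_a$ and any $U$,
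\begin{equation}\label{eq:lecam}
\max_{x\in\cE}\int_0^{t^\star(x)}f_n(\Phi(t|x))^2e^{-\mu't}\,\ud t=O(1/n)\quad\Longrightarrow\quad\cR_n(U)\geq c\|f_n\|_U.
\end{equation}
Indeed, for a small fixed $\eta\leq1/2$, the rates $\mu'$ and $\mu'(1+\eta f_n)$ belong to $\Lambda$. With $h(t)=\eta f_n(\Phi(t|x))$, the Kullback--Leibler divergence between the corresponding laws of $S_{i+1}$ given $Z_i=x$ is
$$\int_0^{t^\star(x)}\big[h(t)-\log(1+h(t))\big]\mu'e^{-\mu't}\,\ud t\leq\int_0^{t^\star(x)}h(t)^2\mu'e^{-\mu't}\,\ud t.$$
The law of $Z_{i+1}$ given $(Z_i,S_{i+1})$ does not involve $\lambda$. By the chain rule, the divergence between the laws of the samples is bounded. We conclude by Le Cam's two-point bound \cite[Theorem 2.2]{Tsy}.

\subsection{Proof of Proposition \ref{p:count}}

By Cauchy's existence theorem and compactness, there is $r>0$ such that every lifted trajectory extends holomorphically, with values in $\Omega_a$, to the disc of radius $r$ around every real time. Let $P$ be a real trigonometric polynomial with frequencies in $[-K,K]^d$. We require $P(\Phi(\cdot|x))$ to vanish to order $\lceil L\rceil$ at each point of $(r/3)\Z\cap[0,T]$, for each $x\in\cE$. These are at most $C_1TL$ real linear conditions on $(2K+1)^d$ unknowns. For $K=\lceil(C_1TL)^{1/d}\rceil$ there is therefore a solution with $\|P\|_{\Omega_a}=1$.

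The Schwarz lemma gives $|P(\Phi(t|x))|\leq3^{-L}$ on $[0,T]$. Bounding each Fourier coefficient by $\|P\|_{\T^d}$ and using \eqref{eq:two}, we also have
$$1\leq(2K+1)^de^{2\pi\sqrt d\,Ka}\|P\|_{\T^d}\leq e^{CK}\|P\|_E^{\,c}.$$
Thus $\|P\|_E\geq\exp[-C(TL)^{1/d}]$. Multiplying $P$ by a number in $(0,1]$ gives equality.\hfill$\Box$

\subsection{Proof of Proposition \ref{p:embed}}

We build $\phi$ so that its complex continuation fills a fixed $d$-dimensional torus of $\C^d$ at a controlled speed.

\subsubsection{Construction}

There is a $d\times k$ matrix $A$, with entries at least $1$, such that the image under $A$ of any cube of side $N\geq1$ is $CN^{-k/(d-k)}$-dense modulo $2\pi\Z^d$. To obtain it, take a badly approximable $(d-k)\times k$ matrix $B$ \cite{Sch}, so that $\operatorname{dist}(B\gamma,\Z^{d-k})\geq c|\gamma|^{-k/(d-k)}$ for all nonzero $\gamma\in\Z^k$. After adding integers, its entries are at least $1$. By the transference theorem \cite[Chapter V, Theorem VI]{Cas}, the points $B\gamma$ with $|\gamma|\leq N$ are $CN^{-k/(d-k)}$-dense in $\T^{d-k}$. The points $(\theta,B\theta)$ with $\theta\in\R^k$ and $|\theta|\leq N+k$ are then as dense in $\T^d$. Density is preserved by translation, so we may take $A=2\pi\binom{\mathrm{Id}}{B}B'$, where $B'$ is any invertible $k\times k$ matrix with entries at least $1$.

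Let $\varphi$ be a real function of Gevrey class $3/2$, supported in $[-1,1]$, with $\varphi(0)=1$. Set $\psi(p)=(2\pi)^{-1}\int\varphi(u)e^{up}\,\ud u$. Repeated integration by parts and Fourier inversion give, for $p\in\C$,
\begin{equation}\label{eq:psi}
|\psi(p)|\leq Ce^{|\re p|-|p|^{1/2}},\qquad\int_\R\psi(p-iu)\,\ud u=1.
\end{equation}
For $p\in\C^k$ with coordinates in the right half-plane, define $W(p)\in\C^d$ by
$$W_l(p)=\sum_{j\geq1}\exp\left[-2^j(Ap)_l\right]\int_{j^5\leq|u|<(j+1)^5}\psi(p_1-iu)\,\ud u.$$
Each exponential has modulus at most $e^{-\re p_1}$. By \eqref{eq:psi}, $W$ is holomorphic and bounded. It is real for real $p$.

Let $\phi_0:\T^k\to\R^d$ be a circle if $k=1$ and a torus of revolution if $k=2$. Its coordinates are polynomials in the $\cos2\pi w_l$ and $\sin2\pi w_l$. With $p_l=2+\cos2\pi w_l$, set
$$\phi(w)=\eta'\Big(e^{-\eta\sum_l\sqrt{p_l}}\,\phi_0(w)+\eta W(p)\Big).$$
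We fix $\eta>0$ so small that the bracket, which tends to $\phi_0$ in $C^1$ as $\eta\to0$, is an embedding.

The cube $[1/6,1/3]^k$ corresponds to $p\in[3/2,5/2]^k$, and there $\sin2\pi w_l=\sqrt{(p_l-1)(3-p_l)}$. As a function of $p$, this piece of $\phi$ extends to a holomorphic map $\tilde\phi$ on $\mathcal{D}^k$, where
$$\mathcal{D}=\{p\in\C:\re p>0\}\setminus\big((0,1]\cup[3,\infty)\big).$$
The map $\tilde\phi$ is bounded, because $\phi_0$ grows polynomially in $p$ and $\re\sqrt{p_l}\geq(|p_l|/2)^{1/2}$. We fix $\eta'>0$ so small that $|\tilde\phi|<a/3$ on $\mathcal{D}^k$ and $|\phi|<1/3$ on $\T^k$. In particular, $\phi$ remains an embedding after projection to $\T^d$.

\subsubsection{A net on which $f$ is small}

Write $\mathbf{1}=(1,\dots,1)\in\R^k$, $K_j=2^{jk/(d-k)}$ and
$$\Sigma_j=\left\{2^{-j}\mathbf{1}+i\theta:~\theta\in[j^5+2j^4,\,j^5+2j^4+1]^k\right\}.$$
On $\Sigma_j$, the number $\theta_1$ is at distance at least $2j^4$ from the complement of $[j^5,(j+1)^5)$. The term containing $\phi_0$ is $O(e^{-j^2})$ there. Hence \eqref{eq:psi} gives
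$$\tilde\phi_l(p)=r_l\exp\left[-i2^j(A\theta)_l\right]+O(e^{-j^2}),\qquad r_l=\eta\eta'e^{-(A\mathbf{1})_l}.$$
By the choice of $A$, every point of $\mathcal{T}=\{z\in\C^d:|z_l|=r_l\text{ for all }l\}$ is within $C_1/K_j$ of $\tilde\phi(\Sigma_j)$.

The function $F=f\circ\tilde\phi$ is bounded by $1$ on $\mathcal{D}^k$ and by $e^{-L}$ on $[3/2,5/2]^k$. The map $\zeta(p)=(p^2-i)/(p^2+i)$ sends the open first quadrant, which lies in $\mathcal{D}$, conformally onto the unit disc. By \eqref{eq:two}, $|F|\leq e^{-cL}$ on the compact set corresponding to $\max_l|\zeta(p_l)|\leq1/2$. On $\Sigma_j$,
$$1-|\zeta(p_l)|^2=\frac{4\im(p_l^2)}{|p_l^2+i|^2}\geq c\,2^{-j}j^{-15}.$$
Thus \eqref{eq:three} yields $|F|\leq\exp[-c_1L2^{-j}j^{-15}]$ on $\Sigma_j$. Take the largest $j$ with $c_1L2^{-j}j^{-15}\geq K_j$, and put $K=K_j$. Since $2^jK_j=K_j^{d/k}$,
$$K\geq c\big(L/(\log L)^{15}\big)^{k/d}.$$
Every point of $\mathcal{T}$ is now within $C_1/K$ of a point where $|f|\leq e^{-K}$.

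\subsubsection{From the net to the torus}

Let $\Delta$ be the closed polydisc with radii $r_l$, and let $m_0=\|f\|_\Delta=\|f\|_{\mathcal{T}}$. Since $\mathcal{T}$ lies in the closure of the range of $\tilde\phi$, we have $e\Delta\subset\Omega_a$. Suppose that $m_0>e^{-\beta K}$, for a small constant $\beta\leq1/2$, and put $u=1/(\beta K)$. For large $L$ we have $u\leq1$, and the three circles theorem gives
$$\|f\|_{e^u\Delta}\leq m_0^{1-u}\leq e\,m_0.$$
By Cauchy's inequality, $|\nabla f|\leq C_2\beta Km_0$ within distance $u\min_lr_l/2$ of $\Delta$, where $C_2$ does not depend on $\beta$. Choose $\beta$ so that this distance exceeds $C_1/K$ and $C_1C_2\beta\leq1/2$. Then $m_0\leq e^{-K}+m_0/2$, which contradicts $m_0>e^{-\beta K}$ for large $K$. Hence $\|f\|_\Delta\leq e^{-\beta K}$, and \eqref{eq:two} gives $\|f\|_{\T^d}\leq e^{-cK}$.\hfill$\Box$

\subsection{Proof of Proposition \ref{p:product}}

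We construct a function that is very small on one segment and close to $1$ far from it, and we multiply its lattice translates.

\subsubsection{The elementary factor}

Put $\kappa=\pi/(4a')$, $\tau=\tau_{a'}$ and
$$b(s)=\tau(s)\exp\left[\tfrac{i\pi}{2}(\tau(s)-1)\right].$$
Then $b(0)=0$, and $|1-b(s)|\leq Ce^{-2\kappa|\re s|}$ for $|\im s|\leq a$. By \eqref{eq:int},
$$J(y):=\int_\R\log|b(s+iy)|\,\ud s=-\pi a'+\pi|y|-\pi y,\qquad|y|\leq a.$$
For $T\geq0$, set
$$\chi(t)=\sum_{j=0}^{\lceil T\rceil}\frac{1}{\cosh(2\kappa(t-j))},\qquad H(t)=e^{-L\chi(t)}.$$
For real $u$ and $|w|<\pi/2$, the number $1/\cosh(u+iw)$ has real part at least $\cos w/\cosh u$ and modulus at most $1/(\cos w\cosh u)$. Write $r(t)=\operatorname{dist}(\re t,[0,T])$. Since $2\kappa a<\pi/2$, we obtain, for $|\im t|\leq a$ and uniformly in $T$,
\begin{equation}\label{eq:chi}
c\,e^{-2\kappa r(t)}\leq\re\chi(t)\leq|\chi(t)|\leq Ce^{-2\kappa r(t)}.
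\end{equation}
In particular $|H|\leq1$ and $|1-H|\leq L|\chi|$. On $\Omega_a$, define
$$F(z)=1-\big(1-b(s(z))\big)\big(1-H(t(z))\big),\qquad\Pi_T(z)=\prod_{\gamma\in\Z^2}F(z+\gamma).$$
Since $1-F$ decays exponentially, the product converges to a periodic holomorphic function. At real points, $F=H+(1-H)b$ with $0<H<1$ and $|b|\leq1$, so $|F|\leq1$. Keeping only the factor $\gamma=0$, we get
\begin{equation}\label{eq:Pi0}
\forall\,0\leq t\leq T,\quad|\Pi_T(t\omega)|\leq H(t)\leq e^{-cL}.
\end{equation}

\subsubsection{Size of the product}

Let $D=(\log L)/(2\kappa)$ and $\ell=T+2D=T+(4a'/\pi)\log L$. We claim that, as $L\to\infty$, uniformly in $T\geq0$ and $z\in\Omega_a$,
\begin{equation}\label{eq:Pi}
\log|\Pi_T(z)|\leq\ell\,\big[J(\im s(z))+o(1)\big],\qquad\int_{\T^2}\log|\Pi_T|\geq\ell\,\big[J(0)-o(1)\big].
\end{equation}
Fix $0<\eta<1$. By \eqref{eq:chi} there is a constant $D_\eta$ such that, for large $L$, the interval $I=[-D+D_\eta,\,T+D-D_\eta]$ satisfies
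\begin{equation}\label{eq:H}
|H(t)|\leq\eta~\text{ if }\re t\in I,\qquad|1-H(t)|\leq C_\eta e^{-2\kappa\operatorname{dist}(\re t,I)}~\text{ if }\re t\notin I.
\end{equation}

For the first inequality in \eqref{eq:Pi}, put $y=\im s(z)$. Since $\log|F|\leq|1-b||1-H|$, the factors with $\re t(z+\gamma)\notin I$ contribute at most a constant depending on $\eta$. Each of the other factors satisfies $\log|F(z+\gamma)|\leq g_{\eta,y}(\re s(z+\gamma))$, where
$$g_{\eta,y}(s)=\log\big(|b(s+iy)|+\eta|1-b(s+iy)|\big).$$
The family $(g_{\eta,y})_{|y|\leq a}$ is equicontinuous and decays exponentially. By \eqref{eq:equi}, these factors contribute at most $\ell\int g_{\eta,y}+o(\ell)$. As $\eta\downarrow0$, the integral $\int g_{\eta,y}$ decreases to $J(y)$, uniformly in $|y|\leq a$ by Dini's theorem. This proves the first inequality.

For the second one, unfolding the product gives
$$\int_{\T^2}\log|\Pi_T|=\int_{\R^2}\log|F|=\int_\R\Psi(H(t))\,\ud t,\qquad\Psi(h)=\int_\R\log|h+(1-h)b(s)|\,\ud s.$$
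On the real line, $\re b=\tau\sin(\pi\tau/2)\geq\tau^2$. By concavity of the logarithm, for $0\leq h\leq1$,
$$0\geq\log|h+(1-h)b|\geq\log\big(h+(1-h)\tau^2\big)\geq(1-h)\log\tau^2.$$
The function $\log\tau^2$ is integrable. Hence $\Psi(h)\geq-C(1-h)$, and $\Psi(h)\to J(0)$ as $h\to0$ by dominated convergence. By \eqref{eq:H}, the integral of $\Psi(H)$ outside $I$ is at least $-C_\eta$, and the integral over $I$ is at least $|I|\inf_{[0,\eta]}\Psi$. Letting $L\to\infty$ and then $\eta\to0$ completes the proof of \eqref{eq:Pi}.

\subsubsection{Conclusion}

Choose $\nu\in\Z^2$ with $|\nu+\rho\,\omega^\perp/2|\leq1$, and set
$$g(z)=e^{2\pi i\nu\cdot z}\prod_{x\in\cE}\Pi_{T_x}(z-x).$$
The exponential has modulus at most $\exp[\pi\rho\im s(z)+2\pi a]$, which cancels the term $-\pi y$ of $J$. By \eqref{eq:Pi} there are positive numbers $\e_L\to0$ such that
$$\log|g(z)|\leq\rho\big(-\pi a'+\pi|\im z|+\e_L\big),\qquad\int_{\T^2}\log|g|\geq-\rho(\pi a'+\e_L).$$
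The function $g_1=e^{\rho(\pi a'-\pi a-\e_L)}g$ therefore satisfies \eqref{eq:f1}, and it satisfies \eqref{eq:f2} by \eqref{eq:Pi0}. On $\T^2$, the function $-\pi a\rho-\log|g_1|$ is nonnegative, with integral at most $2\e_L\rho$. Its infimum on $E$ is thus at most $2\e_L\rho/|E|$, where $|E|$ is the area of $E$.

Finally, the two functions
$$\frac{g_1(z)+\overline{g_1(\bar z)}}{2}\qquad\text{and}\qquad\frac{g_1(z)-\overline{g_1(\bar z)}}{2i}$$
belong to $\cH_a$ and satisfy \eqref{eq:f1} and \eqref{eq:f2}. One of them has norm at least $\|g_1\|_E/2$ on $E$, which gives \eqref{eq:f3} for large $L$.\hfill$\Box$

\subsection{Proof of Proposition \ref{p:sampling}}

Fix $z\in\R^2$. All estimates below are uniform in $z$ and in the position of $I$. Let $(u_j)$ enumerate the points of $\cE+\Z^2-z$ with $-t(u_j)\in I$, and put $s_j=s(u_j)$. These nodes are distinct by Assumption \ref{h:arith}. The function $h(s)=f(z+s\omega^\perp)$ is holomorphic and bounded by $1$ for $|\im s|<a$. Since $z+s_j\omega^\perp=z+u_j-t(u_j)\omega$, we have
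$$|h(s_j)|\leq\delta:=\max_{x\in\cE}\sup_{t\in I}|f(x+t\omega)|.$$

\subsubsection{Close nodes}

We first show that there is a function $\sigma$, with $\sigma(\eta)\to0$ as $\eta\to0$, such that for all $\ell$ and all small $\eta$,
\begin{equation}\label{eq:hom}
\sum_{\gamma\in\Z^2\setminus\{0\},~|t(\gamma)|\leq\ell}\log^+\frac{\eta}{|s(\gamma)|}\leq\sigma(\eta)\,\ell.
\end{equation}
The sum equals $\int_0^\eta N(r)\,\ud r/r$, where $N(r)$ counts the nonzero lattice points in the rectangle $|t|\leq\ell$, $|s|\leq r$. If these points span $\R^2$, their convex hull has area between $2$ and $4\ell r$, and Pick's formula gives $N(r)\leq12\ell r$. Such values of $r$ contribute at most $12\ell\eta$.

For the other $r\leq\eta$ with $N(r)>0$, the points are multiples of a primitive vector $\gamma_0$. This vector does not depend on $r$, because the rectangles are nested. Then $r\geq|s(\gamma_0)|$ and $N(r)\leq2\ell/|t(\gamma_0)|$, so these values contribute at most
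$$2\ell\,\frac{\log(1/|s(\gamma_0)|)}{|t(\gamma_0)|}.$$
As $\eta\to0$, the condition $0<|s(\gamma_0)|\leq\eta$ forces $|t(\gamma_0)|\to\infty$. The fraction then tends to $0$ by Assumption \ref{h:arith}, which proves \eqref{eq:hom}.

Now fix a node $s_j$. Among the nodes coming from a given $y\in\cE$, let $s_{i_0}$ be one nearest to $s_j$. Any other node $s_i$ coming from $y$ satisfies $|s_i-s_{i_0}|\leq2|s_i-s_j|$. Moreover $u_i-u_{i_0}$ is a nonzero lattice point with $|t(u_i-u_{i_0})|\leq\ell$, so \eqref{eq:hom} applies with $2\eta$. If $i_0\neq j$, Assumption \ref{h:arith} gives $\log^+(\eta/|s_{i_0}-s_j|)=o(\ell)$. Summing over $y$, we obtain, uniformly in $j$,
\begin{equation}\label{eq:close}
\sum_{i\neq j}\log^+\frac{\eta}{|s_i-s_j|}\leq m\,\sigma(2\eta)\,\ell+o(\ell).
\end{equation}

\subsubsection{Interpolation}

By \eqref{eq:int}, there are $s_*>0$ and a continuous function $g$, supported in $[-s_*,s_*]$, such that $\log|\tau_a|\leq g\leq0$ and $\int g<-\pi a+\e$. Let $\mathcal{N}=\{j:|s_j|\leq s_*\}$. For large $\ell$, this set is nonempty and has $O(\ell)$ elements. For $j\in\mathcal{N}$, put
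$$B_j(s)=\prod_{i\in\mathcal{N}\setminus\{j\}}\tau_a(s-s_i).$$
By \eqref{eq:equi}, for large $\ell$,
\begin{equation}\label{eq:B0}
\log|B_j(0)|\leq\sum_ig(s_i)+\|g\|_\R\leq-(\pi a-\e)m\ell.
\end{equation}
Next let $g_\eta(s)=\log\tau_a(\max(|s|,\eta))$, whose integral is at least $-\pi a$. By concavity of $\tau_a$ on $\R_+$, we have $\log|\tau_a(s)|\geq g_\eta(s)-\log^+(\eta/|s|)$. We apply \eqref{eq:equi} to $\sum_ig_\eta(s_i-s_j)$ and use \eqref{eq:close} with a small fixed $\eta$. For large $\ell$, this gives
\begin{equation}\label{eq:Bj}
\log|B_j(s_j)|\geq\sum_{i\neq j}\log|\tau_a(s_i-s_j)|\geq-(\pi a+\e)m\ell.
\end{equation}

Set $\Theta=\sum_{j\in\mathcal{N}}|B_j(s_j)|^{-1}$ and $h_1=\sum_{j\in\mathcal{N}}h(s_j)B_j/B_j(s_j)$. The function $h-h_1$ is bounded by $1+\delta\Theta$ on the strip and vanishes at the nodes indexed by $\mathcal{N}$. By the Schwarz lemma,
$$|h(0)-h_1(0)|\leq(1+\delta\Theta)\prod_{i\in\mathcal{N}}|\tau_a(s_i)|.$$
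Together with \eqref{eq:B0} and \eqref{eq:Bj}, this yields
$$|f(z)|=|h(0)|\leq(1+2\delta\Theta)\max_{j\in\mathcal{N}}|B_j(0)|\leq e^{-(\pi a-\e)m\ell}+C\ell\,e^{2\e m\ell}\,\delta.$$
Since $\e$ is arbitrary, the result follows.\hfill$\Box$

\subsection{Proof of Proposition \ref{p:traj}}

By Assumption \ref{h:R}, the number of visits of $Z_1,\dots,Z_{n-1}$ to $x$ stochastically dominates a binomial variable with parameters $(n-1,q)$. It is therefore smaller than $n_0$ with probability at most $e^{-cn}$ for large $n$. By the strong Markov property, the successive inter-jumping times from $x$ along the infinite trajectory are independent and identically distributed.

Let $\widehat F$ be the empirical distribution function of $n_0$ independent uniform variables. Chernoff's bound, and the fact that the Kullback--Leibler divergence dominates the squared Hellinger distance, give
$$\mathbb{P}\left(\Big|\sqrt{\widehat F(p)}-\sqrt p\Big|\geq\delta_n/2\right)\leq2e^{-n_0\delta_n^2/4}.$$
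We apply this at $p=(i/n)^2$, $0\leq i\leq n$, and use monotonicity and the quantile transformation. For large $n$, with probability at least $1-1/n$, we get $|(\widehat G^n)^{1/2}-G_\lambda^{1/2}|\leq\delta_n$ for all $x$ and $t<t^\star(x)$. Moreover $|G_\lambda^{1/2}-G_{\lambda'}^{1/2}|\leq\|\lambda-\lambda'\|_{\T^d}/\underline\lambda$ for $\lambda,\lambda'\in\Lambda$. On this event, some $\lambda_i$ thus satisfies \eqref{eq:est}, and
$$\forall\,x\in\cE,~\forall\,t<t^\star(x),\quad\left|\sqrt{G_{\widehat\lambda^n}(t|x)}-\sqrt{G_\lambda(t|x)}\right|\leq3\delta_n.$$

Let $\Gamma(t)=\int_0^t(\widehat\lambda^n-\lambda)(\Phi(u|x))\,\ud u$ and $\delta=3\delta_n/\sqrt{G_\lambda(T|x)}$. If $\delta>1/2$, the claim is trivial. Otherwise $|e^{-\Gamma/2}-1|\leq\delta$ gives $|\Gamma|\leq4\delta$ on $[0,T]$. For each $j\geq1$, the derivative $\Gamma^{(j)}$ is bounded uniformly over $\Lambda$ by Cauchy's inequality. On an interval of length $t_0$, the Landau--Kolmogorov inequality reads
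$$\|\Gamma'\|\leq C_j\big(\|\Gamma\|+\|\Gamma\|^{1-1/j}\|\Gamma^{(j)}\|^{1/j}\big).$$
Taking $j\geq1/\e$ proves the first statement. With $T=t_0$ and $t=0$, it gives $\cR_n(\cE)\leq n^{-1/2+o(1)}$. The reverse bound is \eqref{eq:lecam} with $f_n=n^{-1/2}$.\hfill$\Box$

\subsection{Proof of Proposition \ref{p:lower}}

We apply Proposition \ref{p:count} with $L=\log n$. If $t^\star$ is finite on $\cE$, take $T=\max(1,\max_\cE t^\star)$. The integral in \eqref{eq:lecam} is then $O(n^{-2})$, and the bound with power $1/d$ follows.

In general, take $T=\beta\log n$. A trajectory stays in $E$ until time $t^\star$, so the integral is at most
$$\frac{1}{\mu'}\left(n^{-2}+\|f\|_E^2\,n^{-\mu'\beta}\right).$$
The choice $\beta=1/\mu'$ gives the bound with power $2/d$. If $d=2$, then $\|f\|_E=n^{-C\sqrt\beta}$, and we instead choose $\beta>0$ such that $2C\sqrt\beta+\mu'\beta=1$. We obtain $\cR_n(E)\geq c\,n^{-C\sqrt\beta}$ with $C\sqrt\beta<1/2$.\hfill$\Box$

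\subsection{Proof of Proposition \ref{p:sharp}}

The case $k=d=2$ follows from Proposition \ref{p:main}(ii), proved below, and Remark \ref{r:arith}. Otherwise, let $\phi$ be given by Proposition \ref{p:embed}. Push forward by $\phi$ the constant vector field $1$ if $k=1$, or a unit vector $\omega$ of slope $\sqrt2$ if $k=2$. By Cartan's theorem \cite{Car}, a real-analytic function on a closed real-analytic submanifold of a Euclidean space extends analytically to that space. Viewing $\T^d$ in $\R^{2d}$, we extend the $d$ components of our vector field. This gives an analytic flow on $\T^d$ that leaves $\phi(\T^k)$ invariant.

Put $f=(\widehat\lambda^n-\lambda)/(2M)\in\cH_a$. We work on the event of Proposition \ref{p:traj}, whose complement adds at most $M/n$ to the risk.

If $k=1$, let $E$ be the complement of a closed ball centred at $\phi(3/4)$ that misses $\phi([0,1/2])$. Choose $\cE\subset\phi([0,1/8])$ containing $\phi(0)$. The exit times from $\cE$ are finite. Proposition \ref{p:traj} with $T=1/2$ gives $|f\circ\phi|\leq n^{-1/3}$ on $[0,1/2]$.

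If $k=2$, let $\cE$ contain $\phi(0)$, and take $T=(\log n)/(2M)$. Then $G_\lambda(T|\phi(0))\geq n^{-1/2}$, so $|f\circ\phi(t\omega)|\leq n^{-1/5}$ on $[0,T]$. The function $f\circ\phi$ belongs to the class $\cH_{a_1}$ on $\T^2$, for some $a_1>0$ depending only on $a$ and $\phi$. Proposition \ref{p:sampling}, applied to the single point $0$, gives $\|f\circ\phi\|_{\T^2}\leq n^{-c}$.

In both cases we conclude by Proposition \ref{p:embed} with $L=c\log n$.\hfill$\Box$

\subsection{Proof of Proposition \ref{p:main}}

\subsubsection{Upper bounds}

Again let $f=(\widehat\lambda^n-\lambda)/(2M)$, on the event of Proposition \ref{p:traj}.

In case (i), $|f(x+t\omega)|\leq n^{-1/3}$ for $0\leq t\leq vt_0$. We apply \eqref{eq:two} and \eqref{eq:three} in the variable $\zeta=\tau_a(t)$. Since $1-|\tau_a(t)|\geq e^{-\pi|t|/(2a)}$ for real $t$, we get
$$\forall\,t\in\R,\quad\log|f(x+t\omega)|\leq-c\,e^{-\pi|t|/(2a)}\log n.$$
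Take $\ell=(1-\e)(4a/\pi)\log\log n$ and $I=[-\ell/2,\ell/2]$. On $I$, the right side is at most $-c(\log n)^\e$, which is below $-\pi am\ell$ for large $n$. Proposition \ref{p:sampling} gives $\|f\|_{\T^2}\leq2e^{-(\pi am-\e)\ell}$. As $\e$ is arbitrary, $\cR_n(E)\leq(\log n)^{-4ma^2+o(1)}$.

In case (ii), take $\ell=(\log n)/(2\pi am+\mu/v)$, so that
$$e^{-\pi am\ell}=n^{-1/2}e^{\mu\ell/(2v)}=n^{-\alpha}.$$
The class $\Lambda$ is equicontinuous, so Weyl's theorem gives $G_\lambda(\ell/v|x)\geq e^{-(\mu+o(1))\ell/v}$ uniformly on $\Lambda$. By Proposition \ref{p:traj}, $|f(x+t\omega)|\leq n^{-(1-\e)\alpha+o(1)}$ on $[0,\ell]$. Proposition \ref{p:sampling} then gives $\cR_n(E)\leq n^{-\alpha+o(1)}$.

\subsubsection{Lower bounds}

If the direction is rational, take a nonzero $\nu\in\Z^2$ orthogonal to $\omega$. A small multiple of $\prod_{x\in\cE}\sin(2\pi\nu\cdot(z-x))$ belongs to $\cH_a$ and vanishes on all the trajectories. By \eqref{eq:lecam}, the risk does not tend to $0$. From now on the slope is irrational, and $f$ is given by Proposition \ref{p:product}.

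In case (i), take $T_x=vt^\star(x)$ and $L=\log n\,\log\log n$. Then $\rho=(4a'm/\pi+o(1))\log\log n$, and the bound in \eqref{eq:f2} is at most $1/n$ for large $n$. By \eqref{eq:lecam} and \eqref{eq:f3},
$$\cR_n(E)\geq(\log n)^{-4a'm(a+\e/\pi)+o(1)}.$$
We let $a'\downarrow a$ and $\e\downarrow0$.

In case (ii), define $T$ by $\log n=(2\pi am+\mu'/v)T$. Take $T_x=T$ and $L=T^2$, so that $mT\leq\rho\leq mT+C\log T$. By \eqref{eq:f1} and \eqref{eq:f2}, the integral in \eqref{eq:lecam} is at most
\begin{equation}\label{eq:KL}
C\left(e^{2C\rho-2cL}+e^{-2\pi a\rho-\mu'T/v}\right),
\end{equation}
which is $O(1/n)$. Hence $\cR_n(E)\geq c\,e^{-(\pi a+\e)\rho}$. Letting $\e\downarrow0$ and $\mu'\uparrow\mu$ gives $\cR_n(E)\geq n^{-\alpha+o(1)}$.

\subsubsection{Necessity of Assumption \ref{h:arith}}

Let $E=\T^2$, and suppose that the slope is irrational but the assumption fails. The set $\cE-\cE+\Z^2$ is symmetric and locally finite, so one of the following occurs.
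\begin{itemize}
\item It contains a vector $u=y-x+\gamma$ with $s(u)=0$ and $t(u)>0$. Then $x\neq y$. We let $T\geq2t(u)$ tend to infinity and put $\beta=1$.
\item For some $\beta>0$, it contains vectors $u=y-x+\gamma$ with $t(u)\to\infty$ and $|s(u)|\leq e^{-2\beta t(u)}$. We put $T=2t(u)$.
\end{itemize}
Fix $0<\xi<1/2$ with $\xi\mu/v<2\beta$. Apply Proposition \ref{p:product} with $L=T^2$, with $T_x=(1-\xi)T$, and with length $T$ at the other points of $\cE$. Now
$$(m-\xi)T\leq\rho\leq(m-\xi)T+C\log T.$$
Let $T_x\leq t\leq T$. In both situations $t-t(u)\in[0,T_y]$, and $x+t\omega$ is within $e^{-\beta T}$ of $y+(t-t(u))\omega$ in $\T^2$. By \eqref{eq:f1} and Cauchy's inequality at radius $1/\rho$, we have $|\nabla f|\leq C\rho\,e^{-\pi a\rho}$ on $\T^2$. Therefore
$$|f(x+t\omega)|\leq e^{C\rho-cL}+C\rho\,e^{-\pi a\rho-\beta T}.$$
The last term adds at most $C\rho^2\exp[-2\pi a\rho-2\beta T-\mu'(1-\xi)T/v]$ to the integral in \eqref{eq:lecam}. By the choice of $\xi$, the bound \eqref{eq:KL} still holds. It is $O(1/n)$ for
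$$n=\left\lfloor\exp\big[(2\pi a(m-\xi)+\mu'/v)T\big]\right\rfloor.$$
We use \eqref{eq:lecam} and \eqref{eq:f3} along this sequence, and let $\e\downarrow0$ and $\mu'\uparrow\mu$. This gives
$$\liminf_{n\to\infty}\frac{-\log\cR_n(E)}{\log n}\leq\frac{\pi a(m-\xi)v}{2\pi a(m-\xi)v+\mu}<\alpha,$$
so the formula in (ii) fails.\hfill$\Box$

\end{document}
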